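# Time–Space Tradeoffs for High-Dimensional Robust Covariance Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng, Diakonikolas, Ge, and Woodruff showed that the covariance of a $d$-dimensional Gaussian can be estimated robustly in nearly the time needed to compute the empirical covariance. We determine how much working memory this requires.

Consider algorithms with random access to any number of samples, $S$ bits of memory, and Frobenius error $\alpha$, where $1\le\alpha\le\sqrt d/\log d$. For $S$ below $d^2/\alpha^2$, the optimal number of input reads without outliers is $\tilde\Theta(d^4/(\alpha^2\sqrt S))$. With any constant fraction of outliers, $\tilde\Omega(d^5/(\alpha^3S))$ reads are necessary. The two bounds meet at $S=d^2/\alpha^2$, and from that point on we give a robust algorithm that matches the blocked empirical covariance up to logarithmic factors. We also show that finding good weights for $\tilde\Theta(d^2)$ samples requires $\tilde\Omega(d^5/S)$ reads, even when the covariance is known.

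The lower bounds are unconditional. They hold for well-conditioned covariances and allow arbitrary computation between reads.

## 1 Introduction

The empirical covariance of $N=O(d^2)$ samples from a well-conditioned Gaussian $\mathcal N(0,\Sigma)$ on $\mathbb R^d$ is within $O(1)$ of $\Sigma$ in Frobenius norm. Computing it takes one product of a $d\times N$ matrix with its transpose. A robust estimator must give a similar guarantee in the following model.

**Definition 1.1 ($\epsilon$-Corruption).** A set of $N$ samples is $\epsilon$-corrupted if an adversary, after seeing $N$ independent draws, has changed at most $\epsilon N$ of them arbitrarily.

The first polynomial-time robust estimators are due to [DKK+16, LRV16]. Cheng, Diakonikolas, Ge, and Woodruff [CDGW19] asked whether robust estimators can be as efficient as non-robust ones. For constant $\epsilon$ and bounded condition number, they reduced the running time to that of polylogarithmically many rectangular matrix products. This was $\tilde O(d^{3.26})$ then and is $d^{25/8+o(1)}$ now [Ope26, Uzn26, AvdBZ26].

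They also gave evidence that two tasks cannot be done faster: approximating the empirical covariance, and finding sample weights under which it is accurate. The evidence consists of a lower bound for oblivious sketches and a reduction from a problem conjectured to be hard. Neither bounds the running time of general algorithms.

Their estimator keeps at least $d^2$ numbers in memory, whereas the empirical covariance can be produced one block at a time in very little space. This suggests a sharper form of their question:

> *With the same working memory, can a robust estimator be as fast as a non-robust one?*

We show that the answer changes at $S\approx d^2/\alpha^2$. We also prove superlinear lower bounds for both tasks above when memory is limited. The model is the standard one for time–space tradeoffs.

**Definition 1.2 (Programs).** The input is a read-only matrix $X\in\mathbb R^{d\times N}$ whose columns are the samples. A program with time $T$ and space $S$ has $2^S$ states and runs for $T$ steps. At each step, the step number and the state determine an entry of $X$ to read. Together with the value read, they determine the next state and a possibly empty list of output coordinates and values, through arbitrary measurable maps. Each output coordinate is written once and cannot be read back. A randomized program is a distribution over programs.

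Only reads are charged. Our lower bounds therefore apply to every word-RAM algorithm with $S$ bits of working memory and write-only output, including algorithms that use fast matrix multiplication.

### 1.1 Our Results

An *$\alpha$-estimator* is a program that, for every $\Sigma$ with $I/2\preceq\Sigma\preceq2I$, outputs $\hat\Sigma$ with $\|\hat\Sigma-\Sigma\|_F\le\alpha$ with probability at least $2/3$. It may use any number $N$ of samples. It is *$\epsilon$-robust* if the guarantee holds for $\epsilon$-corrupted samples. Both the multiplicative and the additive guarantee of [CDGW19] imply this with $\alpha=O(1)$.

Throughout, $\epsilon\in(0,1/2)$ is fixed, $d$ is sufficiently large, and
$$L=\ln d,\qquad S\ge\log_2d,\qquad 1\le\alpha\le\sqrt d/L .$$
Error $\sqrt d$ is trivial, since one can output $I$.

**Theorem 1.3 (Robust Estimation: Lower Bound).** Every $\epsilon$-robust $\alpha$-estimator with space $S\le d^2/(\alpha^2L^{10})$ has
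$$T\ge\frac{d^5}{\alpha^3SL^{10}}.$$

Without corruptions we determine the tradeoff up to logarithmic factors.

**Theorem 1.4 (Non-Robust Estimation).** Every $\alpha$-estimator with space $S\le d^2/(\alpha^2L^{10})$ has
$$T\ge\frac{d^4}{\alpha^2\sqrt S\,L^{8}}.$$
Conversely, for an absolute constant $C$ and all $CL\le S\le d^2$, the blocked empirical covariance is an $\alpha$-estimator with space $S$ and time $\tilde O(d^4/(\alpha^2\sqrt S))$.

Thus robustness costs a factor $\tilde\Omega(d/(\alpha\sqrt S))$. Our next result shows that the overhead over the empirical covariance disappears once this factor reaches one.

**Theorem 1.5 (Robust Estimation: Upper Bound).** Let $\epsilon\le1/2000$ and $d^2L^9/\alpha^2\le S\le d^2$. There is an $\epsilon$-robust $\alpha$-estimator with space $S$ and time $\tilde O(d^4/(\alpha^2\sqrt S))$.

In particular, Theorem 1.3 is tight up to logarithmic factors along the curve $S=\tilde\Theta(d^2/\alpha^2)$.

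We next consider the task of [CDGW19, Section 6.2]. Call $w\in\mathbb R^N$ *$\alpha$-good* if
$$\sum_iw_i=1,\qquad 0\le w_i\le\frac1{(1-2\epsilon)N},\qquad \Big\|\sum_iw_iX_iX_i^\top-\Sigma\Big\|_F\le\alpha .$$
Given enough uncorrupted samples, uniform weights are good and no reads are needed.

**Theorem 1.6 (Finding Good Weights).** Let $\alpha$ be constant, $d^2\le N\le d^{5/2}$, and $S\le d^4/(NL^{12})$. Suppose a program with space $S$ outputs $\alpha$-good weights with probability at least $2/3$, given $N$ $\epsilon$-corrupted samples from $\mathcal N(0,I)$. Then
$$T\ge\frac{Nd^3}{SL^{12}}.$$

For constant error, the bounds are as follows, up to logarithmic factors.

| Space | $\mathrm{polylog}\,d$ | $d$ | $d^{3/2}$ | $d^{7/4}$ |
|---|---|---|---|---|
| Non-robust estimation (tight) | $d^4$ | $d^{3.5}$ | $d^{3.25}$ | $d^{3.125}$ |
| Robust estimation or good weights (lower bound) | $d^5$ | $d^4$ | $d^{3.5}$ | $d^{3.25}$ |

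The separation persists when arithmetic is charged. Let $\omega$ be the exponent of matrix multiplication. For constant $\alpha$, the blocked empirical covariance takes $d^{4+o(1)}S^{(\omega-3)/2}$ word operations. Since $\omega\le9/4$ [Ope26], it is polynomially faster than every robust estimator with the same space whenever $S\le d^{8/5-\Omega(1)}$.

The proof of Theorem 1.3 also gives a separation with no restriction on memory. An entry of the empirical covariance can be computed on demand with $O(d^2/\alpha^2)$ reads. No robust estimator has this property.

**Corollary 1.7 (Computing Single Entries).** Suppose each entry of $\hat\Sigma$ is computed by a separate procedure with $h$ reads, unlimited memory, and shared randomness. If $\hat\Sigma$ meets the guarantee of an $\epsilon$-robust $\alpha$-estimator, then $h\ge d^3/(\alpha^3L^{10})$.

Two questions remain open. Our tradeoffs concern memory smaller than the output, so they do not decide whether matrix multiplication time is necessary with unrestricted memory. We also do not know whether Theorem 1.3 is tight for $S\ll d^2/\alpha^2$. For constant $\alpha$ it already bounds $TS$ by the input length times the output length, up to logarithmic factors, which is the limit of the method.

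### 1.2 Our Approach and Techniques

**Splitting the Computation into Stages.** We hide $d^2/4$ random signs in entries of $\Sigma$ of size $\delta\approx\alpha/d$. An accurate estimator must recover most of them. Following Borodin and Cook [BC82], we cut its execution into stages of $h$ reads. Suppose a stage predicts $m\approx S$ signs well only with probability $e^{-\Omega(m)}$. A union bound over its initial state then shows that $\Omega(d^2/S)$ stages are needed.

**Information per Read.** Reading $k$ coordinates of a clean sample gives information about $\delta^2\min\{k^2,m\}$ on a given set of $m$ signs. This suggests $h\approx\sqrt m/\delta^2$.

In the robust instance, the outliers make the covariance of the mixture exactly $I$. A sample is then informative only to the extent that the reader can tell which component it came from. That takes about $1/\delta$ coordinates, even if all other signs are known. The information is now at most about $m\delta^2\min\{1,\delta^2k^2\}$, which suggests $h\approx1/\delta^3$.

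**Exponentially Small Probabilities.** Bounds on average information do not survive the union bound. Moreover, a stage adaptively chooses its samples, their coordinates, and the signs it predicts. We handle the choice of reads with a product of supermartingales that charges each sample for the coordinates read from it. This bounds a high moment of the likelihood ratio, which is strong enough to handle every choice of signs at once.

**Weights.** Here the hidden bits are the outlier labels. The columns are dependent once the outlier distribution is averaged out. We use Gaussian conditioning to turn a change of $m$ labels into a small shift in the means of the other entries.

### 1.3 Related and Prior Work

The closest work is [CDGW19]. Li and Ye [LY20] removed the polynomial overhead in $1/\epsilon$ from its algorithm. Streaming robust estimators were given in [DKPP22]. Our upper bound runs a standard filter on blocks of coordinates, using scores and a potential of the kind developed in [DHL19, JLT20, DKPP22].

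Mixtures of two Gaussians with overall covariance $I$ were used by Diakonikolas and Kane [DK21] to bound the sample complexity of robust covariance testing. We use their construction, but analyze adaptive reads of individual entries. Statistical query lower bounds such as [DKS17] restrict access to the data. So do memory–sample tradeoffs for streams [Raz16, DS18], including a recent one for single-pass robust mean testing [Mem26]. We know of no earlier unconditional separation of robust from non-robust Gaussian covariance estimation with random access.

Abrahamson [Abr91] proved $T^2S=\Omega(n^6)$ for exact multiplication of $n\times n$ matrices. Theorem 1.4 has the same shape, but an estimator need not compute any prescribed function of its input. For direct product theorems and their use in tradeoffs, see [KŠW07]. Lemma 4.2 is in the spirit of Drucker's martingale argument [Dru12].

## 2 Preliminaries

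**Basic Notations.** We write $\|\cdot\|_2$ for the Euclidean and spectral norms. For an index set $Q$, $x_Q$ is a subvector and $A_Q$ is a principal submatrix of a square matrix $A$. Implied constants may depend on $\epsilon$, and in Section 5 also on $\alpha$. We set
$$p=d/2,\qquad q=L^2 .$$
If $d$ is odd, the program's randomness supplies one independent standard Gaussian coordinate.

**Strategies and Likelihood Ratios.** A *strategy of depth $h$* deterministically and adaptively reads at most $h$ distinct entries, with unlimited memory. Its *transcript* is the sequence of values read. The density of a transcript is the marginal density of the entries read, because earlier values determine each position. Given two input laws with positive densities, $\Lambda$ denotes the logarithm of the ratio of their transcript densities, with the first law in the numerator.

For $r\ge0$, let
$$\mathcal M_r(P\|P')=\mathbb E_P[(dP/dP')^r].$$
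This quantity is nondecreasing in $r$. By convexity of $x^{r+1}$, it cannot increase when the same map is applied to both laws. We refer to this as data processing.

**Two Gaussian Estimates.**

**Lemma 2.1.** Let $z_1,z_2,\ldots$ be independent standard Gaussians, and let $c_j$ be a function of $z_1,\ldots,z_{j-1}$. Fix $V,u>0$. With probability at least $1-2e^{-u}$, every $k$ with $\sum_{j\le k}c_j^2\le V$ satisfies $|\sum_{j\le k}c_jz_j|\le\sqrt{2uV}$.

*Proof.* Apply the maximal inequality to the martingales $\exp\big(\lambda\sum c_jz_j-\frac{\lambda^2}{2}\sum c_j^2\big)$ with $\lambda=\pm\sqrt{2u/V}$. ∎

**Lemma 2.2.** If $\Gamma'\succeq I/2$, $r\ge1$, and $r\|\Gamma-\Gamma'\|_2\le1/4$, then
$$\mathcal M_r\big(\mathcal N(0,\Gamma)\,\|\,\mathcal N(0,\Gamma')\big)\le\exp(4r^2\|\Gamma-\Gamma'\|_F^2).$$

*Proof.* Let $\lambda_j$ be the eigenvalues of $\Gamma'^{-1/2}(\Gamma-\Gamma')\Gamma'^{-1/2}$. The left side equals $\prod_j(1+\lambda_j)^{-r/2}(1-r\lambda_j)^{-1/2}$. Since $|\ln(1+x)-x|\le x^2$ for $|x|\le1/2$, its logarithm is at most $r^2\sum_j\lambda_j^2$. ∎

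## 3 Lower Bounds for Estimating the Covariance

We first state two lemmas and derive the lower bounds from them.

### 3.1 The Hard Instances

Let $\xi$ have $n\le d^3$ independent and identically distributed two-valued coordinates. Given $\xi$, let the input have a law $\mathbb P_\xi$ with positive density. Let $\mathcal G$ be a set of values of $\xi$.

**Definition 3.1 (Flat Family).** The family is *$(m,h)$-flat on $\mathcal G$* if the following holds. For every strategy of depth $h$, every $\xi\in\mathcal G$, and every $\xi'$ differing from $\xi$ in at most $m$ coordinates, the log-likelihood ratio of $\mathbb P_\xi$ to $\mathbb P_{\xi'}$ satisfies $\mathbb E_\xi[e^{q\Lambda}]\le e^m$.

A *claim* is a statement of the form "$\xi_j=c$".

**Lemma 3.2 (Flatness Limits Prediction).** Fix $\gamma\in(0,1)$ and let $m=\lceil7S/\gamma^2\rceil$. Suppose the family is $(m,h)$-flat on $\mathcal G$. Consider a program with time $T$ and space $S$ that outputs claims about distinct coordinates, each of prior probability at most $\pi$. With probability at least $\Pr[\xi\in\mathcal G]-o(1)$,
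$$\#\{\text{true claims}\}\le(\pi+\gamma)\,\#\{\text{claims}\}+m\lceil T/h\rceil .$$

For covariance estimation, take $\xi$ uniform in $\{\pm1\}^{p\times p}$ and set
$$A_\xi=\delta\begin{pmatrix}0&\xi^\top\\ \xi&0\end{pmatrix},\qquad \mathcal G=\{\xi:\|A_\xi\|_2\le1/4\}.$$
Let $s$ be a finitely supported random variable in $[-1,1]$. Under $\mathbb P_\xi$, the columns are independent draws from the mixture
$$P_\xi=\mathbb E_s\,\mathcal N(0,I+sA_\xi).$$
If $\|A_\xi\|_2>1/2$, we instead define $P_\xi=\mathcal N(0,I)$.

**Lemma 3.3 (The Instances Are Flat).** Let $\delta\ge1/d$, $m\ge1$, and $3\delta\sqrt m\le L^{-4}$. For every $N$, this family is $(m,h)$-flat on $\mathcal G$ in each of the following cases:

1. $h\le\sqrt m/(54L^7\delta^2)$;
2. $\mathbb E[s]=0$ and $h\le1/(162L^9\delta^3)$.

We prove Lemma 3.2 in Section 3.2 and Lemma 3.3 in Section 4.

*Proof of Theorem 1.3 and of the lower bound in Theorem 1.4.* In the non-robust case, let $s=s_0=1$. In the robust case, let $s_0=\epsilon/100$, and let $s=s_0$ with probability $1-s_0$ and $s=s_0-1$ otherwise, so that $\mathbb E[s]=0$. In both cases the target is $\Sigma=I+s_0A_\xi$, and
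$$\delta=\frac{4\alpha}{s_0p}.$$

A random sign matrix has spectral norm $O(\sqrt p)$ with probability $1-o(1)$. Since $\delta\sqrt p=O(1/L)$, we have $\Pr[\mathcal G]=1-o(1)$. On $\mathcal G$, we have $I/2\preceq\Sigma\preceq2I$.

In the robust case, the adversary marks each sample independently with probability $s_0$. If at most $\epsilon N$ are marked, it replaces them by draws from $\mathcal N(0,I+(s_0-1)A_\xi)$. By Markov's inequality, the resulting input is within total variation distance $0.01$ of $\mathbb P_\xi$. In either case, the estimator succeeds on our family with probability at least $0.65$.

When the program writes an entry of the lower left block of $\hat\Sigma$, interpret its sign as a claim about the corresponding entry of $\xi$. Each false claim adds at least $(s_0\delta)^2=16\alpha^2/p^2$ to the squared error. A successful run therefore makes at least $15p^2/16$ true claims.

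Take $\pi=1/2$ and $\gamma=1/4$, so that $m=\Theta(S)$. Then $\delta\sqrt m=O(L^{-5})$, and Lemma 3.3 applies. Let $h$ be the largest integer allowed by the relevant case. With positive probability, the estimator succeeds and the conclusion of Lemma 3.2 holds. Hence
$$\tfrac{15}{16}p^2\le\tfrac34p^2+m\lceil T/h\rceil .$$
As $m=o(p^2)$, this gives $T=\Omega(hd^2/S)$. The two cases have
$$h=\Theta\Big(\frac{d^2\sqrt S}{\alpha^2L^7}\Big)\qquad\text{and}\qquad h=\Theta\Big(\frac{d^3}{\alpha^3L^9}\Big),$$
which give the stated bounds. ∎

This proof works for any success probability of at least $0.1$. It therefore also gives $T=\tilde\Omega(d^4/\sqrt S)$ for [CDGW19, Problem 1], which asks for the empirical covariance of $\Omega(d^2)$ samples up to error $O(1)$. Indeed, that matrix is within $O(1)$ of $\Sigma$ with probability $0.99$.

*Proof of Corollary 1.7.* Use the robust instance, and suppose $h$ is below the stated bound. Apply Lemma 3.3 with $m=1$. By Jensen's inequality, flipping one sign of $\xi\in\mathcal G$ changes the law of a transcript by KL divergence at most $1/q$. By Pinsker's inequality, each claim is true with probability at most $1/2+o(1)$. However, the expected fraction of true claims is at least $0.65\cdot15/16>0.6$. ∎

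### 3.2 From Flatness to Time–Space Tradeoffs

*Proof of Lemma 3.2.* First consider one strategy of depth $h$. On transcript $\tau$, it either makes no claims or makes $m$ claims about a set $E(\tau)$ of distinct coordinates. Say it *wins* if at least $(\pi+\gamma)m$ claims are true. Write $f_\xi(\tau)$ for the transcript density.

Call $(\xi,\tau)$ *typical* if $f_\xi(\tau)\le e^{\gamma^2m}f_{\xi'}(\tau)$ for all $\xi'$ within distance $m$ of $\xi$. For $\xi\in\mathcal G$, Markov's inequality and a union bound show that the pair is atypical with probability at most
$$(n+1)^me^{m-q\gamma^2m}\le e^{-m}.$$

Fix a transcript $\tau$ on which claims are made. Draw $\xi$ from the prior, and obtain $\xi'$ by resampling its coordinates in $E(\tau)$. Winning depends only on $\xi_{E(\tau)}$, which is independent of $\xi'$. By Hoeffding's inequality,
$$\mathbb E_\xi\big[f_\xi(\tau)\mathbf 1\{\text{typical and win}\}\big]\le e^{\gamma^2m}\,\mathbb E[f_{\xi'}(\tau)]\,e^{-2\gamma^2m}.$$
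The vector $\xi'$ has the prior law, so $\mathbb E[f_{\xi'}(\tau)]$ integrates to one over $\tau$. Therefore
$$\Pr[\xi\in\mathcal G\text{ and the strategy wins}]\le2e^{-\gamma^2m}.\tag{1}$$

Now fix the randomness of the program and divide its execution into $\lceil T/h\rceil$ stages. We may assume there are at most $n$ stages, since otherwise the lemma is trivial. Within each stage, split the claims into consecutive groups of $m$, leaving fewer than $m$ over.

For each stage, initial state, and group number, define a strategy that simulates the stage from that state. It reports that group if the group exists and concerns distinct coordinates. There are at most $n^22^S\le2^{7S}$ such strategies. By (1), the probability that $\xi\in\mathcal G$ and one of them wins is at most $2\cdot2^{7S}e^{-7S}=o(1)$.

Every complete group in the actual execution is reported by one of these strategies. If none wins, summing over the groups and the leftover claims proves the lemma. ∎

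## 4 Likelihood Ratios under Adaptive Reads

We deduce Lemma 3.3 from a bound for one sample and a general way of combining samples.

**Lemma 4.1 (One Sample).** Let $A,A'$ be symmetric $d\times d$ matrices with zero diagonal, entries bounded by $\delta$ in absolute value, and spectral norms at most $1/2$. Suppose $\|A-A'\|_F\le D\le L^{-4}$. Let $P=\mathbb E_s\mathcal N(0,I+sA)$ and $P'=\mathbb E_s\mathcal N(0,I+sA')$.

1. Both $\mathcal M_{2q}(P\|P')$ and $\mathcal M_{2q}(P'\|P)$ are at most $2$.
2. Run any strategy on one sample from $P$, and let $k$ be the number of entries it reads. With probability at least $1-d^{-10}$, we have $|\Lambda|=O(L\min\{D,\delta k\})$ and, if $\mathbb E[s]=0$, also $|\Lambda|=O(L^3D\delta k)$.

**Lemma 4.2 (Many Samples).** Let $P,P'$ have positive densities on $\mathbb R^d$ and satisfy part 1 of Lemma 4.1. Let $\eta\ge d^{-4}$, and put
$$\chi(k)=\min\{\eta k,\ 1/(18q^2)\}.$$
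Suppose every strategy on one sample from $P$ satisfies $\Lambda^2\le\chi(k)$ with probability at least $1-d^{-10}$. Then every strategy of depth $h$, on any number of independent samples from $P$, satisfies $\mathbb E[e^{q\Lambda}]\le\exp(18q^2\eta h)$.

*Proof of Lemma 3.3.* Let $\xi\in\mathcal G$, and let $\xi'$ differ from it in at most $m$ signs. Then $\|A_\xi-A_{\xi'}\|_F\le D:=3\delta\sqrt m$, so $\|A_{\xi'}\|_2\le1/2$.

On the event of Lemma 4.1, we have $\Lambda^2=O(L^2D^2)=o(q^{-2})$. Multiplying pairs of its bounds also gives $\Lambda^2=O(L^2D\delta k)$, and $\Lambda^2=O(L^4D^2\delta k)$ if $\mathbb E[s]=0$. Apply Lemma 4.2 with $\eta=L^3D\delta$ in the first case and $\eta=L^5D^2\delta$ in the second. In each case the assumption on $h$ says that $18q^2\eta h\le m$. ∎

*Proof of Lemma 4.1.* Take $r=1/(4D)\ge2q$. Revealing $s$ and applying Lemma 2.2 shows that $\mathcal M_r\le2$ in both directions, which proves part 1. By data processing,
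$$\mathbb E_P[e^{r\Lambda}]\le2,\qquad \mathbb E_P[e^{-r\Lambda}]\le\mathcal M_{r-1}(P'\|P)\le2.$$
Thus $|\Lambda|=O(LD)$ with probability at least $1-d^{-11}$. This bound implies the other two when $\delta k>L^{-2}$.

It remains to treat $k\le k_0:=\min\{d,\lfloor1/(\delta L^2)\rfloor\}$. Truncate or extend the strategy so that it reads exactly $k_0$ entries. We bound all prefixes $Q=\{a_1,\ldots,a_k\}$ simultaneously.

*Bounds under the standard Gaussian.* Suppose first that the sample $x$ is drawn from $\mathcal N(0,I)$. The values read are then independent standard Gaussians. Let $\Delta=A-A'$, with rows $\Delta_j$, and let $u\ge1$. We apply Lemma 2.1 a total of $O(d^2)$ times, so all of the following bounds hold with probability at least $1-d^3e^{-u}$. For every row $j$ and every prefix,
$$\Big|\sum_{a\in Q}A_{ja}x_a\Big|\le\delta\sqrt{2uk},\qquad \Big|\sum_{a\in Q}\Delta_{ja}x_a\Big|\le\|\Delta_j\|_2\sqrt{2u}.\tag{2}$$
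For a symmetric $B$ with zero diagonal, $\frac12x_Q^\top B_Qx_Q=\sum_jc_jx_{a_j}$, where $c_j=\sum_{l<j}B_{a_ja_l}x_{a_l}$ is determined before read $j$. By (2), $\sum_jc_j^2$ is at most $2u\delta^2k^2$ for $B=A$ and at most $2uD^2$ for $B=\Delta$. Lemma 2.1 and (2) therefore give
$$\begin{aligned}|x_Q^\top A_Qx_Q|&\le4u\delta k,&\|A_Qx_Q\|_2&\le\delta k\sqrt{2u},\\ |x_Q^\top\Delta_Qx_Q|&\le4uD,&\|\Delta_Qx_Q\|_2&\le D\sqrt{2u}.\end{aligned}\tag{3}$$
The bounds for $A$ hold for $A'$ as well.

The log-likelihood ratio of $\mathcal N(0,I+B)$ to $\mathcal N(0,I)$ on this prefix is $\lambda(B)=\frac12x_Q^\top B_Qx_Q+\Psi(B)$, where
$$\Psi(B)=-\tfrac12(B_Qx_Q)^\top(I+B_Q)^{-1}(B_Qx_Q)-\tfrac12\ln\det(I+B_Q).$$
We have $\operatorname{tr}A_Q=0$ and $\|A_Q\|_F\le\delta k\le1$. Hence (3) gives $|\Psi(sA)|\le3u\delta^2k^2$, and
$$|\lambda(sA)|,\ |\lambda(sA')|\le5u\delta k.\tag{4}$$
We also have
$$|\Psi(sA)-\Psi(sA')|=O(uD\delta k).\tag{5}$$
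For the quadratic terms, this follows from (3), since the two inverses have norm at most $2$ and differ by at most $4D$ in norm. For the determinants, differentiate along the segment from $sA'$ to $sA$. As $\operatorname{tr}\Delta_Q=0$, the derivative at $B$ is $s\operatorname{tr}\big(((I+B_Q)^{-1}-I)\Delta_Q\big)$, which is at most $2\delta kD$ in absolute value.

*Transfer to $P$.* Let $f=\mathbb E_se^{\lambda(sA)}$ and $f'=\mathbb E_se^{\lambda(sA')}$. These are the transcript densities of $P$ and $P'$ relative to the standard Gaussian. At $k=k_0$, inequality (4) gives
$$\Pr\big[|\ln f|>5u/L^2\big]\le d^3e^{-u}\qquad\text{for every }u\ge1.$$
Integrating this tail gives $\mathbb E[f^2]\le e^{30/L}/(1-10/L^2)\le2$. Now take $u=27L$. By Cauchy–Schwarz, (3)–(5) fail under $P$ with probability at most $2d^{-12}$.

*Cancellation.* When they hold, $|\Lambda|=|\ln f-\ln f'|=O(L\delta k)$ by (4). Moreover, the exponents in (4) are $O(1/L)$, so $|\Lambda|\le2|f-f'|$. The mean value theorem and (3)–(5) give
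$$\begin{aligned}e^{\lambda(sA)}-e^{\lambda(sA')}&=\big(1+O(L\delta k)\big)\Big(\frac s2x_Q^\top\Delta_Qx_Q+O(LD\delta k)\Big)\\&=\frac s2x_Q^\top\Delta_Qx_Q+O(L^2D\delta k).\end{aligned}$$
If $\mathbb E[s]=0$, the first term vanishes on averaging over $s$. This proves the last bound. ∎

*Proof of Lemma 4.2.* We first show that every strategy on one sample satisfies
$$\mathbb E\big[e^{q\Lambda-18q^2\chi(k)}\big]\le1.\tag{6}$$
This is clear if it reads nothing. Otherwise $k\ge1$ always. Let $\mathcal E$ be the event $\Lambda^2\le\chi(k)$, and put $\bar\chi=\mathbb E[\chi(k)\mathbf 1_{\mathcal E}]\ge d^{-4}/2$. Since $\mathbb E[e^{-\Lambda}]=1$,
$$\mathbb E[e^{q\Lambda}]-1=\mathbb E\big[e^{q\Lambda}-1+q(e^{-\Lambda}-1)\big].$$
On $\mathcal E$ we have $|q\Lambda|\le1$, so the integrand is at most $2q^2\chi(k)$. By Cauchy–Schwarz and the two moment assumptions, the complement of $\mathcal E$ contributes at most $\sqrt2(1+q)d^{-5}\le q^2\bar\chi$. Thus $\mathbb E[e^{q\Lambda}]\le1+3q^2\bar\chi$.

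On the other hand, $1-e^{-x}\ge x/2$ on $[0,1]$, and $e^{q\Lambda}\ge1/3$ on $\mathcal E$. Hence
$$\mathbb E\big[e^{q\Lambda}(1-e^{-18q^2\chi(k)})\big]\ge3q^2\bar\chi.$$
Subtracting proves (6).

A *view* $v$ of a sample is a set of $|v|$ coordinates together with their values. Define, by backward induction on $|v|$,
$$V(v)=\max\Big\{e^{q\Lambda(v)-18q^2\chi(|v|)},\ \max_{a\text{ unread}}\mathbb E_P[V(v,x_a)\mid v]\Big\}.$$
Always taking a maximizing option, either stopping or reading $a$, defines a strategy with value $V(\varnothing)$. By (6), $V(\varnothing)\le1$.

Now run a strategy on many samples, with current views $v_i$. Given the transcript, the samples are independent with laws $P(\cdot\mid v_i)$. Each read changes only one view, so $\prod_iV(v_i)$ is a supermartingale. At the end, $\Lambda=\sum_i\Lambda(v_i)$ and $\sum_i\chi(|v_i|)\le\eta h$. Therefore
$$\mathbb E\big[e^{q\Lambda-18q^2\eta h}\big]\le\mathbb E\prod_iV(v_i)\le1.\qquad∎$$

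## 5 Finding Good Weights

The reduction in [CDGW19] starts from a problem in which the outlier covariance is given. That problem can be solved with $O(Nd^2)$ reads in logarithmic space, so it cannot yield Theorem 1.6. We keep the outlier covariance hidden.

Let $\pi=\epsilon/2$ and $\delta=L/p$. Draw, all independently, labels $\xi_i\sim\mathrm{Bernoulli}(\pi)$, vectors $g_i,z_i\sim\mathcal N(0,I_p)$, and a $p\times p$ matrix $\Theta$ with $\mathcal N(0,\delta^2)$ entries. The samples are
$$X_i=(g_i,y_i),\qquad y_i=\xi_i\Theta g_i+z_i.$$
With probability $1-o(1)$, they are an $\epsilon$-corruption of the standard Gaussian samples $(g_i,z_i)$.

Let $G_J$ be the matrix with columns $g_i$ for $i\in J$. We use the standard bound $\Pr[\|G_J\|_2>\sqrt p+\sqrt{|J|}+u]\le e^{-u^2/2}$. By a union bound, with probability $1-o(1)$,
$$\|g_i\|_2^2\le2p\ \text{ for all }i,\qquad \|G_J\|_2^2=O(d+|J|L)\ \text{ for all }J.\tag{7}$$
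Fix vectors $g_i$ satisfying (7). Let $\mathbb P_\xi$ be the law of $Y=(y_1,\ldots,y_N)$, averaged over $\Theta$.

**Lemma 5.1 (The Labels Are Flat).** Let $d^2\le N\le d^{5/2}$ and $m=O(d^4/(NL^{12}))$. Put $\ell=\lfloor d^3/(NL^{11})\rfloor$ and $h=\ell N$. The family $\mathbb P_\xi$ is $(m,h)$-flat on $\{0,1\}^N$.

*Proof of Theorem 1.6.* We first show that good weights identify the outliers, following [CDGW19, Lemma 6.2]. With probability $1-o(1)$, we have $\|\Theta\|_F\le2L$ and, for every $i$,
$$L^2/2\le\|\Theta g_i\|_2^2\le2L^2,\qquad |\langle\Theta g_i,z_i\rangle|=O(L^{3/2}).$$
The matrix $\sum_iw_iy_ig_i^\top$ is an off-diagonal block of $\sum_iw_iX_iX_i^\top-I$. Good weights therefore satisfy
$$2\alpha L\ge\sum_iw_i\langle\Theta g_i,y_i\rangle\ge\frac{L^2}{2}\sum_iw_i\xi_i-O(L^{3/2}).$$
So the total weight of the outliers is $O(L^{-1/2})$.

Whenever the program writes a weight $w_i\le L^{-1/4}/N$, interpret this as the claim $\xi_i=1$. All but $o(N)$ outliers are claimed, so with probability $2/3-o(1)$ there are at least $(\pi-o(1))N$ true claims. The unclaimed samples carry weight $1-o(1)$. By the upper bound on the weights, there are at most $(2\epsilon+o(1))N$ claims.

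Apply Lemmas 3.2 and 5.1 conditionally on the $g_i$, with $\gamma=\pi(1-2\epsilon)$. We obtain
$$m\lceil T/h\rceil\ge\big(\pi-2\epsilon(\pi+\gamma)-o(1)\big)N=\big(\pi(1-2\epsilon)^2-o(1)\big)N.$$
Since $m=\Theta(S)=o(N)$ and $h=\Theta(d^3/L^{11})$, the theorem follows. ∎

*Proof of Lemma 5.1.* Let $\xi,\xi'$ differ on a set $F$ of at most $m$ columns. Put $M=\delta G_F\operatorname{diag}(\xi_F)$. Primes denote the corresponding objects for $\xi'$. By (7), both $M$ and $M'$ satisfy
$$\|M\|_2^2\le\rho:=O(\delta^2(d+mL))=O(L^{-9}),\qquad \|M\|_F^2\le\beta:=2\delta^2pm.$$

Let $\theta_a$ be row $a$ of $\Theta$, and let $v_a$ be row $a$ of $Y$ restricted to $F$. Under $\xi$, we have $v_a\sim\mathcal N(0,I+M^\top M)$, and Gaussian conditioning gives
$$\theta_a=\delta(Kv_a+R\zeta_a),\qquad K=M(I+M^\top M)^{-1},\qquad R=(I+MM^\top)^{-1/2}.$$
Here $\zeta_a\sim\mathcal N(0,I_p)$ is independent of $v_a$, and different rows are independent.

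By data processing, we may reveal all pairs $(v_a,\zeta_a)$ before the strategy starts. Write $\Lambda=\Lambda_1+\Lambda_2$, where $\Lambda_1$ comes from these pairs and $\Lambda_2$ from the later reads outside $F$. By Cauchy–Schwarz, it suffices to show that $\ln\mathbb E[e^{2q\Lambda_j}]=o(m)$ for $j=1,2$.

*The revealed variables.* The $\zeta_a$ have the same law under both hypotheses. Also $\|M^\top M-M'^\top M'\|_F^2\le4\rho\beta$. Lemma 2.2, applied to each row, gives
$$\ln\mathbb E[e^{2q\Lambda_1}]=O(pq^2\rho\beta)=O(m/L^3).$$

*The later reads.* Given the revealed variables, the remaining entries are independent Gaussians of unit variance. The means of entry $(a,i)$ under the two hypotheses differ by $\xi_i\langle\Delta_a,g_i\rangle$, where
$$\Delta_a=\delta\big((K-K')v_a+(R-R')\zeta_a\big).$$
If $c_j$ is the difference of means at read $j$, then $\exp\big(2q\Lambda_2-q(2q+1)\sum_jc_j^2\big)$ has conditional expectation one.

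Suppose the strategy makes $k_a$ reads in row $a$. By (7),
$$\sum_jc_j^2=O\Big(\sum_a(d+k_aL)\|\Delta_a\|_2^2\Big).$$
Each coefficient $d+k_aL$ is at most $2NL$, and their sum is at most $2hL=2NL\ell$. Hence $\sum_jc_j^2=O(NL\,W)$, where $W$ is the sum of the $\ell$ largest values of $\|\Delta_a\|_2^2$. Since $W$ depends only on the revealed variables,
$$\mathbb E[e^{2q\Lambda_2}]\le\mathbb E[e^{\lambda W}]\qquad\text{for some }\lambda=O(NL^5).$$

The $\Delta_a$ are independent centered Gaussians with a common covariance $\Omega$, which we may assume is nonzero. The singular values of $K$ are at most those of $M$, and $0\preceq I-R\preceq MM^\top$. Thus
$$\|\Omega\|_2=O(\delta^2\rho),\qquad \operatorname{tr}\Omega=O(\delta^2\beta)=O(L^4m/d^3).$$
Let $\lambda_0=1/(4\|\Omega\|_2)$. We have $\lambda\le\lambda_0$, because $\lambda\|\Omega\|_2=O(NL^9(d+mL)/d^4)=o(1)$. Also $\mathbb E[e^{\lambda_0\|\Delta_a\|_2^2}]\le e^{2\lambda_0\operatorname{tr}\Omega}$. Jensen's inequality and a sum over the at most $e^{\ell L}$ sets of $\ell$ rows give
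$$\ln\mathbb E[e^{\lambda W}]\le\frac\lambda{\lambda_0}\big(\ell L+2\ell\lambda_0\operatorname{tr}\Omega\big)=O(\lambda\ell L\operatorname{tr}\Omega)=O\Big(\frac{hL^{10}m}{d^3}\Big)=O(m/L).\qquad∎$$

## 6 Estimators with Small Space

Both algorithms clip each entry to $[-L,L]$ and round it to a multiple of $d^{-2}$ as it is read. They split the coordinates into $O(d/b)$ blocks of size at most $b$ and treat one pair of blocks at a time.

*Proof of the upper bound in Theorem 1.4.* The empirical covariance has expected squared Frobenius error at most $8d^2/N$, so $N=O(d^2/\alpha^2)$ samples suffice. With high probability no entry is clipped, and rounding changes the result by $O(L/d)$.

Choose $b=\Theta(\sqrt{S/L})$. One pair of blocks needs $O(b^2L)$ bits and $2bN$ reads. The total is $O(d^2N/b)$ reads, as claimed. Processing $b$ samples at a time by recursive matrix multiplication gives the operation count stated in Section 1.1. ∎

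For the robust estimator, set
$$b=\lfloor\sqrt S/L^2\rfloor,\qquad N=\lceil d^2L^7/\alpha^2\rceil,\qquad t=\lceil L\rceil,\qquad v=C(1+b^2L^3/N),$$
where $C$ is a large constant. Fix a pair of blocks. Let $Z_i$ be the flattened outer product of sample $i$ restricted to their union, and let $\mu$ be the corresponding flattened submatrix of $\Sigma$.

> **Algorithm 1: Filtering on One Pair of Blocks**
>
> Start with $J=\{1,\ldots,N\}$ and repeat for at most $O(L^2)$ rounds:
>
> 1. Compute the mean $\nu$ of $(Z_i)_{i\in J}$. Define, without storing it, $M=\frac1N\sum_{i\in J}(Z_i-\nu)(Z_i-\nu)^\top$.
> 2. Obtain estimates $\tilde\tau_i$ of $\tau_i=\|M^t(Z_i-\nu)\|_2^2$ within a factor of $2$. Let $\tilde\Phi=\frac1N\sum_{i\in J}\tilde\tau_i$.
> 3. If $\tilde\Phi\le(L^3v)^{2t+1}$, output the entries of $\nu$ belonging to this pair of blocks and stop.
> 4. Otherwise remove from $J$ every $i$ with $\tilde\tau_i>\tilde\Phi/8$.

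*Proof of Theorem 1.5.* Let $H$ be the set of uncorrupted indices. With probability $1-o(1)$, for every pair of blocks,
$$\frac1N\sum_{i\in H}(Z_i-\mu)(Z_i-\mu)^\top\preceq vI.\tag{8}$$
To see this, consider all $N$ samples before corruption and rounding. The vectors $Z_i$ have covariance at most $8I$ [CDGW19, Lemma 2.1(i)]. With high probability all sample entries are $O(\sqrt L)$, so $\|Z_i-\mu\|_2^2=O(b^2L^2)$. The matrix Chernoff bound [Tro12] says that a sum of independent PSD $n\times n$ matrices of norm at most $R$, with total expectation $E$, has norm $O(\|E\|_2+Ru)$ except with probability $ne^{-u}$. Apply it to the summands truncated at this level, with $u=O(L)$. Rounding moves each $Z_i$ by at most $1$, and dropping terms only decreases the sum.

Suppose inductively that $|H\cap J|\ge N/2$. By (8), the mean over $H\cap J$ is within $\sqrt{2v}$ of $\mu$. We also have $\sum_{H\cap J}(Z_i-\nu)=-\sum_{J\setminus H}(Z_i-\nu)$. Cauchy–Schwarz now gives
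$$\|\nu-\mu\|_2^2\le4v+8\epsilon\|M\|_2.\tag{9}$$

Put $\Phi=\operatorname{tr}M^{2t+1}=\frac1N\sum_{i\in J}\tau_i$ and $\lambda=\Phi^{1/(2t+1)}\ge\|M\|_2$. If the algorithm stops, then $\lambda\le2L^3v$, and its squared error is $O(L^3v)$ by (9). Otherwise $\lambda\ge L^3v/2$. In that case retained points have $\tau_i\le\Phi/2$, and removed points have $\tau_i>\Phi/32$.

*The potential halves.* Let $M'$ be the next matrix, and let $M''$ be the same sum centered at the old $\nu$. Then $M'\preceq M''\preceq M$. If $e$ is a unit eigenvector of $M'$ with eigenvalue $\lambda'$, Jensen's inequality gives $e^\top M^{2t}e\ge(\lambda')^{2t}$. Therefore
$$\operatorname{tr}(M')^{2t+1}\le\operatorname{tr}(M'M^{2t})\le\operatorname{tr}(M''M^{2t})\le\Phi/2.$$
Clipping ensures that initially $\Phi\le d^{O(L)}$, so the algorithm stops within $O(L^2)$ rounds.

*Few inliers are removed.* By (9), $\|M^t(\nu-\mu)\|_2^2\le(8L^{-3}+8\epsilon)\Phi\le\Phi/128$. A removed inlier therefore has $\|M^t(Z_i-\mu)\|_2^2\ge\Phi/128$. The dimension is at most $d^2$, so Hölder's inequality gives $\operatorname{tr}M^{2t}\le3\Phi/\lambda$. By (8), each round removes $O(Nv/\lambda)=O(N/L^3)$ inliers. The total is $o(N)$, which completes the induction.

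Summing over the pairs of blocks,
$$\|\hat\Sigma-\Sigma\|_F^2=O\Big(\frac{d^2L^3}{b^2}+\frac{d^2L^6}{N}\Big)=o(\alpha^2).$$

*Time and space.* In each round, draw a fresh random sign matrix $\Pi$ with $O(L)$ rows, and compute $\Pi M^t$ in $t$ passes. By the Johnson–Lindenstrauss lemma [Ach03], the normalized values $\|\Pi M^t(Z_i-\nu)\|_2^2$ give all required estimates with probability $1-o(1)$. They are recomputed when needed.

After clearing common denominators, every number has $O(L^2)$ bits, so the arithmetic can be exact. Including $N$ bits for $J$, the space is $N+O(b^2L^3)\le S$. Each pair of blocks takes $O(L^3)$ passes of $2bN$ reads. The total time is $O(L^3d^2N/b)=\tilde O(d^4/(\alpha^2\sqrt S))$. ∎
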